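# Compressed Sensing Microscopy with Rigid Probes of Any Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scanning microscope cannot choose its measurement vectors freely. It has one rigid probe, which it can translate and rotate relative to the sample. Line probes have been proposed as a step from raster scanning toward compressed sensing (CS), which raises the question of how much a probe of a given shape can save. We answer it for every shape. Suppose that $N$ grid squares of side $\sqrt k$ are needed to cover the probe. Then recovering all $k$-sparse $n\times n$ images takes at least $n^2/(64N)$ readings, and $C_\varepsilon k^\varepsilon(\log n)\,n^2/N$ readings suffice. The upper bound is attained by insulating the probe outside one fixed set of dots and placing it at random. Recovery is by $\ell^1$ minimization, and is uniform and robust to noise. The proof combines the three-dimensional Kakeya theorem with a thinning argument that turns the rigid motions of a single dot pattern into a lossless expander. For the line probe we give an elementary proof with only logarithmic losses.

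## I. Introduction

A point probe needs $n^2$ readings to image an $n\times n$ field, however few pixels are occupied. CS theory needs about $k\log n$ readings for $k$ occupied pixels, but its standard designs use a new random pattern for every reading. An electrode has one shape, fixed when it is made.

The line probe of [1], [2] lies between these extremes. Kuo, Dorfi, Esposito and Wright [1] prove that three random line scans recover $k$ discs whose separation is of order $k^2$ radii. They show that line measurements are coherent and lowpass, and they suggest that other probe shapes could approach the savings of CS.

This paper asks which geometric property of a probe determines its saving. The answer is a covering number at one scale. Let $N(P,r)$ be the number of squares of an $r$-grid that meet the probe $P$. Up to a factor $C_\varepsilon k^\varepsilon\log n$,

$$
\frac{\text{readings of a raster scan}}{\text{fewest readings possible with }P}\;\approx\;N(P,\sqrt k).
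$$

Curvature, connectedness, symmetry and area matter only through this number.

Section II sets up the model. Section III proves the lower bound and constructs the dot patterns. Section IV proves the main result, Theorem IV.2, and Section V applies it to particular probes.

### A. Contribution

- We determine the sample complexity of every rigid planar probe, up to the factor above. The lower bound allows the sensitivity along the probe to change at every reading. The upper bound uses one fixed on/off pattern.
- We show that every shape contains a nearly maximal set of dots whose rigid motions rarely meet any $k$ given pixels twice.
- We show that a dotted line probe of length $n$ needs $O(n\sqrt k\,\log(2k)\log n)$ readings, with no separation assumption. Bending the probe can improve this by at most the logarithmic factors.

### B. Related work

*1) Compressed sensing with constrained measurements:* For the Radon transform and wavelet-sparse images, a number of random angles proportional to the sparsity suffices, up to logarithms [3]. At $n$ readings per angle, this is about $nk$ readings. For a random mask covering the whole field, the theory of subsampled convolutions gives $k$ readings up to logarithms [4], [5]. That is the extreme case $N\asymp n^2/k$ of our law, and in that case those bounds are finer than ours. We know of no earlier result for general shapes.

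The passage from lossless expanders to $\ell^1$ recovery is due to Berinde et al. [6]. It has been used in imaging systems whose detectors can be combined at will [7]. Our lower bound is a block count, in the spirit of bounds for geometrically local codes [8].

*2) Rigid motions and the Kakeya problem:* Mattila [9] studied the size of the difference between a set and a rotated set. The representation of rigid motions by incidences of lines in $\mathbb R^3$ is due to Elekes and Sharir [10] and Guth and Katz [11]. Pham, Shen and Tran [12] combined such a representation with the Kakeya theorem of Wang and Zahl [13], [14] to obtain sharp results for rotated difference sets in the plane.

Lemma III.4 is a version of their argument for a separated set and a set of bounded size, and we claim no novelty for its method. It allows overlaps whose multiplicity is a small power of the scale. Expander recovery needs average multiplicity close to one, for all supports at once. Lemma III.5 supplies this step, and Lemma III.6 makes the resulting loss independent of the size of the probe.

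## II. Rigid probe measurement model

We identify $\mathbb R^2$ with $\mathbb C$. Constants $C,c$, and those implied by $\lesssim$ and $\asymp$, are absolute unless a subscript says otherwise. A set is *$h$-separated* if its points are at mutual distance at least $h$.

### A. Images and readings

Let $n\ge2$, $\Omega=\{1,\dots,n\}^2$ and $1\le k\le n^2$. The motif $D\subset[-\frac12,\frac12)^2$ is a Borel set of area $\kappa\ge\frac12$, such as the whole pixel or its inscribed disc. As in the discretized model of [1], an activation map $X\in\mathbb R^\Omega$ produces the image

$$Y=\sum_{w\in\Omega}X_w\mathbf 1_{w+D}.$$

A *probe* is a nonempty compact set $P$ in the disc of radius $n$ about the origin. A *sensitivity* is a finite signed measure $\mu$ on $P$. A *pose* is a rigid motion $gz=e^{i\theta}z+t$, and the reading at this pose is $\int Y(gz)\,d\mu(z)$. The line projections of [1] are the case in which $\mu$ is length on a line.

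Poses are chosen in advance, so $M$ readings form a vector $\Phi X\in\mathbb R^M$. Write $M^\star(P,k)$ for the least $M$ such that some sensitivity and some $M$ poses make $\Phi$ injective on $k$-sparse maps.

Grid squares are half-open. For $r'\ge r$ we have $N(P,r)\lesssim(r'/r)^2N(P,r')$.

### B. Dotted probes

A finite set $A\subset P$ defines the sensitivity $\sum_{a\in A}\delta_a$. For finite $S\subset\mathbb Z^2$, let $Y_S$ be the indicator of $S+D$, and let

$$F_{A,S}(g)=\sum_{a\in A}Y_S(ga)$$

count the dots that land on $S$. With the measure $dg=dt\,d\theta/2\pi$,

$$\int F_{A,S}\,dg=\kappa|A||S|.$$

We call $A$ **$(k,\eta)$-lossless** if

$$\int(F_{A,S}-1)_+\,dg\le\eta\,\kappa|A||S|\qquad\text{for all }S\subset\mathbb Z^2,\ |S|\le k. \tag{1}$$

This property is unchanged by translating $A$. A single dot is $(k,0)$-lossless.

Let $J(s)=\frac1{2\pi}\int_0^{2\pi}e^{is\cos\theta}d\theta$ be the Bessel function of order zero. It satisfies $|J(s)|\le\min(1,s^{-1/2})$ and $|J'|\le1$. With the unitary Fourier transform, Plancherel's theorem in $t$ gives, for real $f\in L^2$,

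$$\int f(ga)f(gb)\,dg=\int|\widehat f(\xi)|^2J(|\xi||a-b|)\,d\xi. \tag{2}$$

## III. Limits and reach of rigid probes

### A. The obstruction from a cluster of pixels

**Proposition III.1** *[Lower bound].* Suppose $M$ readings distinguish all nonnegative $k$-sparse maps. Then

$$M\ge\frac{n^2}{64\,N(P,\sqrt k)},$$

even if each reading uses a different sensitivity on $P$.

**Proof.** Put $s=\lfloor\sqrt k\rfloor$. The field contains a grid of $\lfloor n/s\rfloor^2$ blocks of $s\times s$ pixels, with at least $n^2/4$ pixels in all.

If fewer than $s^2$ placed probes meet some block, then a nonzero map supported in that block has zero readings. Its positive and negative parts are distinct nonnegative $k$-sparse maps with equal readings. Hence there are at least $n^2/4$ incidences between readings and blocks.

Each $gP$ is covered by $N(P,\sqrt k)$ sets of diameter less than $3s$, and each of these meets at most 16 blocks. Thus $16MN(P,\sqrt k)\ge n^2/4$. ∎

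The rest of this section shows that no other support is essentially harder than a square block.

### B. A spectral test that covers all supports

A probe may have far fewer than $k$ dots, so its randomness cannot pay for a union bound over supports. Rotation removes this difficulty, because (2) depends on the dots only through a function of one variable. For $L\ge2$ define the test frequencies

$$\mathcal N_L=\{jL^{-11}:1\le j\le\lceil L^{29}\rceil\}.$$

**Lemma III.2** *[Spectral test].* Let $Q:(0,\infty)\to\mathbb R$ be $2L^{10}$-Lipschitz, with $|Q(\rho)|\le2L^8\rho^{-1/2}$. If $|Q(\rho)|\le q\rho^{-1/2}$ on $\mathcal N_L$, then for all $|S|\le k$,

$$\int|\widehat Y_S(\xi)|^2\,\big|Q(|\xi|)\big|\,d\xi\le\kappa|S|\,\big(2qk^{1/4}+2/L\big).$$

**Proof.** For $\rho\le L^{18}$, round $\rho$ up to a test frequency. For larger $\rho$, use the decay assumption. In both cases $|Q(\rho)|\le q\rho^{-1/2}+2/L$.

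We have $\int|\widehat Y_S|^2=\kappa|S|$ and $|\widehat Y_S|\le\kappa|S|/2\pi$. Splitting at $|\xi|=k^{-1/2}$ gives $\int|\widehat Y_S|^2|\xi|^{-1/2}d\xi\le2k^{1/4}\kappa|S|$. ∎

A 2-separated set $A$ in a disc of radius $L$ has at most $(L+1)^2\le L^4$ points. The Lipschitz and decay assumptions therefore hold for every sum

$$\sum_{a\ne b\in A}z_{ab}J(\rho|a-b|),\qquad |z_{ab}|\le1.$$

They also hold for a random sum of this kind minus its expectation.

### C. Separated dots have small overlaps

A $\delta$-tube is the $\delta$-neighborhood of a unit segment. We use the following special case of the Wang–Zahl theorem [13], in the form given in [14, Theorem 1.1].

**Theorem III.3** *[Kakeya estimate].* Given $\beta,\lambda,C_*>0$, the following holds for all sufficiently small $\delta$. Let $\mathbb T$ be a set of $\delta$-tubes in the unit ball of $\mathbb R^3$ such that every convex set $K$ contains at most $C_*|K|\delta^{-2}$ of them. If measurable sets $T^*\subset T$ satisfy $\sum|T^*|\ge\lambda\sum|T|$, then

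$$\Big|\bigcup T^*\Big|\ge\delta^\beta\sum|T|.$$

**Lemma III.4** *[Crowded poses are rare].* Given $\beta,\lambda>0$, let $L$ be sufficiently large and put $\Delta=(20L)^\beta$. Let $A$ be an $h$-separated set, $h\ge2$, in a disc of radius $L$. For every $S\subset\mathbb Z^2$ with $|S|\le h^2$, the function $F=F_{A,S}$ satisfies

$$\int_{\{F>\Delta\}}F\,dg\le\lambda\int F\,dg. \tag{3}$$

**Proof.** *Localization.* Center the disc at the origin and put $H=\{F>\Delta\}$. Partition the poses into cells $U$, each the product of an arc of angles of length $\pi/4$ and a square of translations of side $L$. On $U$, only the set $S_U$ of points of $S$ within $3L$ of the center of the square contributes to $F$. Since $\sum_U|S_U|\lesssim|S|$, it suffices to prove

$$\int_{H\cap U}F\,dg\le c\lambda|A||S_U| \tag{4}$$

for a small absolute $c$. Rotate $A$ and translate $S_U$ so that $U$ is centered at the identity. Then $|a|\le L$ on $A$, $|w|\le3L$ on $S_U$, and $S_U$ is 1-separated.

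*Tubes.* On $U$ put $u=\tan(\theta/2)$ and $v=(1-iu)t$, so that $|u|\le\frac14$. Since $e^{i\theta}=(1+iu)/(1-iu)$,

$$(1-iu)(ga-w)=v-\ell_{a,w}(u),\qquad\ell_{a,w}(u)=(w-a)-iu(w+a).$$

Let $\delta=1/(20L)$ and $\Psi(g)=(\delta v,u)\in\mathbb R^3$. The map $\Psi$ is injective on $U$ and multiplies measure by a factor $\asymp\delta^2$.

For $(a,w)\in A\times S_U$, let $T_{a,w}$ be the $\delta$-tube along the line $\{(\delta\ell_{a,w}(u),u)\}$, centered at height $u=0$. These tubes are distinct. Because $\delta|w\pm a|\le\frac15$, they lie in the unit ball and their axes cover all heights $|u|\le\frac14$. If $g\in U$ and $ga\in w+D$, then $|v-\ell_{a,w}(u)|<1$, so $\Psi(g)\in T_{a,w}$.

*Convex sets.* Let a convex set $K$ contain $\nu\ge1$ of the tubes. We may take $K$ compact. The symmetric convex set

$$\Sigma=\{z\in\mathbb C:(\delta z,0)\in K-K\}$$

contains the unit disc. The body $K-K$ contains a cone of height $\frac12$ over $\delta\Sigma$, and $|K-K|\le20|K|$ by the Rogers–Shephard inequality. Hence $|\Sigma|\lesssim|K|\delta^{-2}$. By John's theorem there are a unit complex number $e$ and numbers $1\le\alpha\le\gamma$ with

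$$\bar e\,\Sigma\subset[-\alpha,\alpha]+i[-\gamma,\gamma],\qquad\alpha\gamma\lesssim|K|\delta^{-2}.$$

Fix $T_{a_0,w_0}\subset K$. For any $T_{a,w}\subset K$, put $x=\bar e(a-a_0)$ and $y=\bar e(w-w_0)$. Then $(y-x)-iu(y+x)$ lies in this rectangle for $u=0$ and for $u=\frac14$. Consequently

$$|\mathrm{Re}(y-x)|\le\alpha,\quad|\mathrm{Im}(y+x)|\le8\alpha,\quad|\mathrm{Im}(y-x)|\le\gamma,\quad|\mathrm{Re}(y+x)|\le8\gamma.$$

It follows that $|y-\bar x|\le9\alpha$ and $|x|\le9\gamma$. Counting the pairs by choosing $a$ first, or by choosing $w$ first, gives respectively

$$\nu\lesssim(1+\gamma/h)^2\alpha^2,\qquad\nu\lesssim|S|(1+\alpha/h)^2\le(h+\alpha)^2.$$

Use the first bound if $\gamma\le h$, the second if $\alpha\ge h$, and their geometric mean otherwise. In each case $\nu\lesssim\alpha\gamma\lesssim|K|\delta^{-2}$.

*Conclusion.* Let $T^*_{a,w}=\Psi(\{g\in H\cap U:ga\in w+D\})$. If (4) fails, then $\sum|T^*|\gtrsim\lambda\sum|T|$, and Theorem III.3 gives $|\bigcup T^*|\ge\Delta^{-1}\sum|T|$. But every point of this union lies in more than $\Delta$ of the sets $T^*$, so $\Delta|\bigcup T^*|<\sum|T|$. This contradiction proves (4). ∎

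### D. From small overlaps to almost none

We now keep a random fraction of the dots, somewhat below $1/\Delta$. The crowded poses depend on $S$, but the random fluctuation can be controlled without reference to them.

**Lemma III.5** *[Uniform thinning].* There is an absolute constant $C_0$ with the following property. Let $0<\tau\le\frac1{100}$, $\Delta\ge1$ and $h,L\ge2$. Let $A$ be a nonempty $h$-separated set in a disc of radius $L$. Suppose (3) holds with $\lambda=\tau^3$ for all $|S|\le k$, and

$$C_0\,\Delta\,(k/h^2)^{1/4}\log L\le\tau^2. \tag{5}$$

Then $A$ contains a $(k,4\sqrt\tau)$-lossless set $B$ with $|B|\ge\tau^3|A|/(4\Delta)$.

**Proof.** Put $p=\tau/\Delta$. If $p|A|<4/\tau^2$, a single dot suffices. Otherwise, include each point of $A$ in $B$ independently with probability $p$. Set

$$\zeta_a=\mathbf 1_B(a)-p,\qquad Q(\rho)=\sum_{a\ne b}\zeta_a\zeta_bJ(\rho|a-b|).$$

The matrix of this quadratic form has zero diagonal and Frobenius norm at most $|A|(\rho h)^{-1/2}$. The $\zeta_a$ are independent, centered and bounded by one. The Hanson–Wright inequality [15] therefore gives

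$$\mathbb P\big[\,|Q(\rho)|>s|A|(\rho h)^{-1/2}\big]\le2e^{-cs}\qquad(s\ge1).$$

Take a union bound over $\mathcal N_L$, and apply Chebyshev's inequality to $|B|$. With probability at least $\frac12$,

$$\big||B|-p|A|\big|\le\tau p|A|,\qquad|Q(\rho)|\le C|A|(\rho h)^{-1/2}\log L\quad(\rho\in\mathcal N_L). \tag{6}$$

Fix such a $B$. It has the required size, and the rest of the proof is deterministic.

Let $|S|\le k$. Write $F=F_{A,S}$, $G=F_{B,S}$ and $I=p\kappa|A||S|$. Then

$$G=pF+Z,\qquad Z(g)=\sum_a\zeta_aY_S(ga).$$

We have $\sum\zeta_a^2\le|B|+p^2|A|\le(1+2\tau)p|A|$. By (2) and Lemma III.2,

$$\int Z^2\le\kappa|S|\Big[(1+2\tau)p|A|+2C|A|(k/h^2)^{1/4}\log L+1\Big]\le(1+4\tau)I.$$

The last step uses (5) with $C_0=2C$, and $\tau p|A|\ge1$.

Let $H=\{F>\Delta\}$. Off $H$ we have $pF\le\tau$, so $\int_{H^c}(pF)^2\le\tau I$. Therefore

$$\int_{H^c}G^2\le\big(\sqrt{1+4\tau}+\sqrt\tau\big)^2I\le(1+3\sqrt\tau)I.$$

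By (3), $\int_HpF\le\tau^3I$. Since $pF>\tau$ on $H$, the measure of $H$ is at most $\tau^2I$. Cauchy–Schwarz now gives

$$\int_HG\le\tau^3I+\tau\sqrt{1+4\tau}\,I\le2\tau I.$$

As $G$ takes nonnegative integer values, $(G-1)_+$ is at most $G^2-G$ and at most $G$. Use the first bound off $H$ and the second on $H$. Since $\int G\ge(1-\tau)I$,

$$\int(G-1)_+\le\int_{H^c}G^2-\int G+2\int_HG\le(3\sqrt\tau+5\tau)I\le4\sqrt\tau\int G.\qquad∎$$

### E. Lossless patterns in every shape

Applying the last two lemmas to the whole probe would lose a factor $n^\varepsilon$. We apply them to pieces whose size is polynomial in $k$, and then join the pieces.

**Lemma III.6** *[Joining distant clusters].* Let $B=\bigcup_jB_j$ be finite and $h$-separated, with $h\ge2$. Suppose the clusters $B_j$ are $(k,\eta)$-lossless and at mutual distance at least $h^4$. Then $B$ is $(k,\eta+Ck/h^2)$-lossless.

**Proof.** Let $|S|\le k$ and $F_j=F_{B_j,S}$. Since these are nonnegative integers,

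$$\Big(\sum_jF_j-1\Big)_+\le\sum_j(F_j-1)_++\sum_{i<j}F_iF_j.$$

Pixels $w,w'\in S$ contribute to the last sum only if $d=|w-w'|\ge h^4/2$. There are at most $k|S|$ such ordered pairs. It suffices to show that each contributes $O(|B|h^{-2})$ to the integral.

Put $f(z)=\sum_{a\in B}e^{-|z-a|^2/2}$ and $m(\xi)=\sum_{a\in B}e^{-i\langle a,\xi\rangle}$. The number of points of $gB$ in $w+D$ is at most $2f(g^{-1}w)$. The measure $dg$ is invariant under inversion, so by (2) the contribution of $(w,w')$ is at most

$$4\int|m(\xi)|^2e^{-|\xi|^2}J(d|\xi|)\,d\xi. \tag{7}$$

Let $s$ range over the powers of two in $[1,d]$. Then

$$e^{-|\xi|^2}\big|J(d|\xi|)\big|\lesssim\sum_s(s/d)^{1/2}e^{-s^2|\xi|^2}.$$

To see this, take $s=1$ when $|\xi|\ge1$, and otherwise take the largest $s\le\min(d,1/|\xi|)$. By separation,

$$\int|m(\xi)|^2e^{-s^2|\xi|^2}d\xi=\frac\pi{s^2}\sum_{a,b\in B}e^{-|a-b|^2/4s^2}\lesssim|B|(s^{-2}+h^{-2}).$$

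Summing over $s$ bounds (7) by $C|B|(d^{-1/2}+h^{-2})\lesssim|B|h^{-2}$. ∎

**Theorem III.7** *[Lossless patterns].* Let $0<\varepsilon\le1$ and $0<\eta\le\frac12$. For every $k\ge1$, every nonempty compact $P\subset\mathbb R^2$ contains a 2-separated, $(k,\eta)$-lossless set $B$ with

$$|B|\ge c_{\varepsilon,\eta}\,k^{-\varepsilon}N(P,\sqrt k).$$

**Proof.** For a large constant $C_1=C_1(\varepsilon,\eta)$, set

$$h=C_1k^{1/2+\varepsilon/4},\qquad L=h^4,\qquad\tau=(\eta/8)^2,\qquad\Delta=(20L)^{\varepsilon/32}.$$

Choose one point of $P$ in each square of the $h$-grid that meets it, and keep the largest of the four parity classes of squares. Then group the remaining points by squares of the $L$-grid, and keep the parity class with the most points. The result is an $h$-separated set $A$ with $|A|\ge N(P,h)/16$. Its clusters lie in discs of radius $L$ and are at mutual distance at least $L$.

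We have $k/h^2\le h^{-2\varepsilon/3}$ and $\Delta\le2h^{\varepsilon/8}$. The left side of (5) is therefore $O(h^{-\varepsilon/24}\log h)$. For large $C_1$, condition (5) holds, and Lemma III.4 applies to each cluster with $\beta=\varepsilon/32$ and $\lambda=\tau^3$.

Thin each cluster by Lemma III.5 and let $B$ be the union. By Lemma III.6 it is $(k,\eta/2+Ck/h^2)$-lossless, hence $(k,\eta)$-lossless for large $C_1$. Finally,

$$|B|\ge\frac{\tau^3|A|}{4\Delta}\gtrsim_\eta h^{-\varepsilon/8}\,\frac k{h^2}\,N(P,\sqrt k)\gtrsim_{\varepsilon,\eta}k^{-\varepsilon}N(P,\sqrt k).\qquad∎$$

### F. A sharper pattern for the line probe

On a line, the Kakeya theorem can be replaced by the decay of coherence as the inverse of distance, which was observed in [1].

**Proposition III.8** *[Dotted line].* Let $0<\eta\le\frac12$. A segment of length $\Lambda$ contains a nonempty, 2-separated, $(k,\eta)$-lossless set of at least $c_\eta\Lambda/(\sqrt k\log 2k)$ points.

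**Proof.** Let $h=\lceil C_\eta\sqrt k\log 2k\rceil$ and take the segment to be $[0,\Lambda]$. If $\Lambda<h$, use one dot. Otherwise the segment contains at least $\Lambda/4h$ slots $[2jh,(2j+1)h]$.

Group the slots into consecutive runs of $h^3$, the last possibly shorter. Keep alternate runs, starting with the first. This retains at least half of the slots, in runs at mutual distance at least $h^4$. By Lemma III.6, it suffices to find in each run a $(k,\eta/2)$-lossless set with one dot per slot.

In a run of $m$ slots, choose $a_1,\dots,a_m$ independently and uniformly in their slots. Put $Q(\rho)=\sum_{i\ne j}J(\rho|a_i-a_j|)$. Since $|a_i-a_j|\ge h|i-j|$, changing one dot changes $Q(\rho)$ by $O(\sqrt{m/(\rho h)})$. McDiarmid's inequality and a union bound give a choice of dots with

$$|Q(\rho)-\mathbb EQ(\rho)|\le Cm\sqrt{\frac{\log h}{\rho h}}\qquad(\rho\in\mathcal N_{h^4}).$$

For $|S|\le k$, let $\omega(s)\ge0$ be the value of (2) for $f=Y_S$ and $|a-b|=s$. Conditioning on one dot at a time, and then using polar coordinates,

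$$\int|\widehat Y_S|^2\,\mathbb EQ=\sum_{i\ne j}\mathbb E\,\omega(|a_i-a_j|)\le\frac{2m}h\int_0^\infty\omega(s)\,ds=\frac m{\pi h}\iint\frac{Y_S(z)Y_S(z')}{|z-z'|}\,dz\,dz'.$$

The integral of $1/|z|$ over a set of area at most $k$ is at most $2\sqrt{\pi k}$. So the last expression is at most $2\kappa m|S|\sqrt k/h$.

Let $F$ count the chosen dots that land on $S$. Applying Lemma III.2 to $Q-\mathbb EQ$ gives

$$\int(F-1)_+\le\int F(F-1)=\int|\widehat Y_S|^2Q\le\kappa m|S|\left[\frac{2\sqrt k}h+C\Big(\frac{\sqrt k\log h}h\Big)^{1/2}+\frac2{h^4}\right].$$

The bracket is at most $\eta/2$ when $C_\eta$ is large. ∎

## IV. Reconstruction from dotted probes

### A. Sparse recovery from random poses

Draw $g_1,\dots,g_M$ independently, with $\theta$ uniform in $[0,2\pi)$ and $t$ uniform in $[-3n,3n]^2$. This window contains every pose at which the probe meets the field. For a 2-separated $B\subset P$, the matrix

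$$\Phi_{jw}=\#\big(g_jB\cap(w+D)\big)$$

has entries in $\{0,1\}$. Its mean column sum, the number of times a typical pixel is read, is

$$E=\frac{\kappa M|B|}{36n^2}.$$

Given $R=\Phi X_0+e$ with $\|e\|_1\le\sigma$, we reconstruct by the linear program

$$\widehat X\in\arg\min\big\{\|X\|_1:\|\Phi X-R\|_1\le\sigma\big\}. \tag{8}$$

**Proposition IV.1** *[Uniform recovery].* Let $B\subset P$ be 2-separated and $(2k,\frac1{50})$-lossless, and let $M\ge Cn^2\log n/|B|$. With probability at least $1-n^{-2}$, simultaneously for all $X_0$ and $e$,

$$\|\widehat X-X_0\|_1\le4\min_{X\ k\text{-sparse}}\|X_0-X\|_1+\frac{9\sigma}E. \tag{9}$$

**Proof.** Put $\eta=\frac1{50}$. Let $d_w$ be the sum of column $w$, and let $\Gamma(S)$ be the set of rows that meet $S\subset\Omega$. For $|S|\le2k$, (1) shows that $|\Gamma(S)|$ is binomial with mean at least $(1-\eta)E|S|$. By Chernoff's bound, the inequalities

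$$d_w\le(1+\eta)E,\qquad|\Gamma(S)|\ge(1-2\eta)E|S|$$

fail with probabilities at most $e^{-cE}$ and $e^{-cE|S|}$. There are at most $n^{2s}$ sets of size $s$, and $E$ is at least a large multiple of $\log n$. So all these inequalities hold with the stated probability. In that event $d_w\ge(1-2\eta)E$, and

$$\sum_{w\in S}d_w-|\Gamma(S)|\le3\eta E|S|\qquad(|S|\le2k). \tag{10}$$

We now follow [6], allowing unequal column sums. Given $z\in\mathbb R^\Omega$, number the pixels so that $|z_1|\ge|z_2|\ge\cdots$, and let $S=\{1,\dots,k\}$. Call the first pixel of a row its leader. Let $b_i$ count the rows of $\Gamma(S)$ that contain $i$ but are not led by it. The triangle inequality in each such row gives

$$\|\Phi z\|_1\ge\sum_{i\le k}d_i|z_i|-2\sum_ib_i|z_i|.$$

We claim that $\sum_{i\le l}b_i\le6\eta El$ for every $l$. For $l\le k$, apply (10) to $\{1,\dots,l\}$. For $l>k$, split $\{k+1,\dots,l\}$ into at most $l/k$ sets $T$ of size at most $k$. Then (10) gives $\sum_{i\in S\cup T}b_i\le6\eta Ek$ for each $T$, and the claim follows.

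Summation by parts yields $\sum b_i|z_i|\le6\eta E\|z\|_1$. Hence

$$\|z_S\|_1\le\tfrac14\|z\|_1+\tfrac{25}{24E}\|\Phi z\|_1. \tag{11}$$

Take $z=\widehat X-X_0$, and let $\sigma_k$ be the minimum in (9). Feasibility gives $\|\Phi z\|_1\le2\sigma$, and $\|\widehat X\|_1\le\|X_0\|_1$ gives $\|z\|_1\le2\|z_S\|_1+2\sigma_k$. Substituting (11) proves (9). ∎

### B. The sample complexity of a probe

**Theorem IV.2** *[Covering law].* For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $n\ge2$, all $1\le k\le n^2$ and every probe $P$,

$$\frac{n^2}{64\,N(P,\sqrt k)}\;\le\;M^\star(P,k)\;\le\;C_\varepsilon k^\varepsilon\log n\cdot\frac{n^2}{N(P,\sqrt k)}.$$

The upper bound is attained by one fixed set of equally weighted dots in $P$ at independent random poses. With probability at least $1-n^{-2}$, the program (8) then satisfies (9) for all $X_0$ and $e$.

**Proof.** The lower bound is Proposition III.1. For the upper bound we may assume $\varepsilon\le1$. Apply Theorem III.7 with sparsity $2k$ and $\eta=\frac1{50}$, use $N(P,\sqrt{2k})\gtrsim N(P,\sqrt k)$, and apply Proposition IV.1. With $\sigma=0$, (9) gives exact recovery of every $k$-sparse map, and hence injectivity. ∎

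The pattern can be found without examining any support. Condition (6) involves only polynomially many frequencies, so each cluster can be redrawn until it passes.

**Remark IV.3** *[Dots of positive size].* Suppose $D$ is a square or a disc. Replace each dot by a probability measure within distance $r_0$ of it, and call the new matrix $\Phi'$. For small $r_0$, entry $(j,w)$ changes by at most one, and only if $g_jB$ comes within $r_0$ of $w+\partial D$. The expected number of such $j$ is $O(r_0E)$.

For a small absolute $r_0$, Chernoff's bound shows that with high probability every column changes by at most $E/20$ in $\ell^1$. Then (11) holds for $\Phi'$ with $\frac13$ in place of $\frac14$, and (9) holds for $\Phi'$ with larger constants. The dots may therefore have a fixed fraction of the width of a pixel.

## V. Examples of probes

Theorem IV.2 gives the following counts, each up to the factor $C_\varepsilon k^\varepsilon\log n$.

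| Probe | Order of $N(P,\sqrt k)$ | Readings |
|---|---|---|
| Point | $1$ | $n^2$ |
| Segment or circle of length $\Lambda$ | $1+\Lambda/\sqrt k$ | $n^2\min(1,\sqrt k/\Lambda)$ |
| Set with $N(P,r)\asymp(n/r)^s$, $0\le s\le2$ | $(n/\sqrt k)^s$ | $n^{2-s}k^{s/2}$ |
| Comb spanning the field, teeth $\sqrt k$ apart | $n^2/k$ | $k$ |

*Bending gains little.* Every curve of length $\Lambda$ has $N(P,\sqrt k)\lesssim1+\Lambda/\sqrt k$. By Propositions III.1, III.8 and IV.1, a straight probe of length $\Lambda\le2n$ needs at most $C\log(2k)\log n$ times as many readings as the best curve of that length.

*The CS rate requires a long probe.* A curve that uses $O(k\log n)$ readings must satisfy $\Lambda+\sqrt k\gtrsim n^2/(\sqrt k\log n)$. The comb shows that length of order $n^2/\sqrt k$ suffices, up to a factor $C_\varepsilon k^\varepsilon$ in readings.

*The rotating stage is necessary.* A horizontal segment that is only translated meets one row of pixels at a time, and each row needs at least $\min(k,n)$ readings. For $k\le n$ and a segment of length $n$, rotation thus lowers the count from at least $nk$ to about $n\sqrt k$.

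## VI. Summary & Discussion

The saving available from a rigid probe is its covering number at scale $\sqrt k$. A square cluster of $k$ pixels is essentially the worst sample for every shape, and one fixed dot pattern does almost as well as a probe reprogrammed before every reading.

The theorem concerns samples on a grid and counts readings. It does not count the travel between poses, which are independent here and are arranged in sweeps in [1]. It also requires most of the probe to be insulated, and it gives no upper bound for a uniformly sensitive probe. The constant $C_\varepsilon$ comes from the Kakeya theorem and is not a practical one. Proposition III.8 avoids that theorem for the line probe.

The factor $\log n$ cannot be removed from the guarantee (9) in general, since that guarantee requires at least a constant times $k\log(n^2/k)$ linear measurements [16]. It remains open whether $k^\varepsilon$ can be replaced by a power of $\log k$ for every shape, and whether the same law holds when the poses must lie on a few straight sweeps.
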